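\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[mathscr]{eucal}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{condition}{Condition}[section]

\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\Act}{\mathbb{U}}
\newcommand{\pAct}{\tilde{\mathbb{U}}}
\newcommand{\Uadm}{\mathfrak{U}}
\newcommand{\Usm}{\mathfrak{U}^{\mathrm{SM}}}
\newcommand{\Lg}{\mathscr{L}}
\newcommand{\sB}{\mathscr{B}}
\newcommand{\sD}{\mathscr{D}}
\newcommand{\sE}{\mathscr{E}}
\newcommand{\sM}{\mathscr{M}}
\newcommand{\sR}{\mathscr{R}}
\newcommand{\fF}{\mathfrak{F}}
\newcommand{\Lyap}{\mathcal{V}}
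\newcommand{\transp}{^{\mathsf{T}}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Verification for risk-sensitive games]
{The limits of the verification theorem for zero-sum risk-sensitive
stochastic differential games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study zero-sum games for non-degenerate diffusions with ergodic
risk-sensitive cost. The hypotheses are those of Biswas and Saha, who showed
under geometric stability that the stationary saddle points are the selectors
of the Hamilton--Jacobi--Isaacs equation. We determine how far this result
extends. For time-dependent Markov strategies a Ces\`aro form of it is
necessary and sufficient. For feedback strategies it fails. Saddle points can
follow a prescribed pair of strategies forever, with probability arbitrarily
close to one, if and only if under that pair the upper long-run average of an
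explicit envelope of the cost is almost surely at most the value. For a
stationary pair that satisfies this inequality strictly, and whose first
component is not a selector, we also find the sharp exponent in the
finite-horizon price that the minimizer pays for following it.
\end{abstract}

\maketitle

\section{\bf Introduction}

This article is about the saddle points of a game in which two players steer
the drift of a non-degenerate diffusion in $\Rd$. The first player minimizes,
and the second maximizes, the long-run risk-sensitive average of a running cost
$c$. Both observe the past of the state, but not the actions of the opponent.
Under a geometric stability condition, Biswas and Saha \cite{BS} solved the
Hamilton--Jacobi--Isaacs (HJI) equation, identified its eigenvalue $\Lambda$
with the value, and proved a verification theorem: a pair of stationary Markov
strategies is a saddle point exactly when it consists of selectors of the
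equation. Our aim is to find out how much of this rigidity survives among the
other strategies of the same game. Under the hypotheses of \cite{BS}, the
answers are as follows.

\begin{itemize}
\item {\it Markov strategies.} A time-dependent Markov strategy is optimal if
and only if its defect in the HJI equation, integrated over any ball, vanishes
in Ces\`aro mean. The minimizer needs this along all horizons, the maximizer
only along a sequence (Theorem~\ref{T1}).

\item {\it Feedback strategies.} For every pair of strategies we compute the
supremum, over all saddle points, of the probability of following that pair
forever. It is the probability that the upper long-run average of an explicit
function $\hat c\ge c$ is at most $\Lambda$ (Theorem~\ref{T2}). Neither the
eigenfunction nor its selectors enter this formula.

\item {\it A sharp lower bound.} Take a stationary pair whose mean of $\hat c$
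is below $\Lambda$ and whose first component is not a selector. A minimizer who
follows it with probability $1-\eps$ exceeds $\E^{\Lambda T}$, at some horizon
$T$ and against some opponent, by a factor $\eps^{1-1/p_*+o(1)}$. This exponent
is attained, and $p_*\in(0,1)$ is determined by a principal eigenvalue problem
(Theorem~\ref{T3}).
\end{itemize}

For instance, in Example~\ref{Ex} each player has the actions $0$ and $1$, and
the only stationary saddle point is $(0,0)$. Yet there are saddle points at
which both players use the action $1$ at all times with probability as close to
one as we wish. On the other hand, no saddle point follows $(1,0)$ forever with
positive probability, although this pair has a smaller average cost than
$(0,0)$.

The survey \cite{BB} describes the development of ergodic risk-sensitive
control. The converse half of the verification theorem, which says that optimal
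controls must be selectors, was obtained for geometrically stable diffusions in
\cite{ABS} and for games in \cite{BS}. It has since been proved for controlled
Markov chains \cite{BP}, for zero-sum games on countable state spaces
\cite{GGPP}, and for diffusions under a hypothesis that mixes stability with
near-monotonicity \cite{AP}. These characterizations all concern stationary
strategies, and we know of none for the present game outside that class. For
the ordinary average cost, optimality of a non-stationary control is
classically tested by averaging its defect along the controlled trajectory, an
idea due to Mandl \cite{Mandl}. Theorem~\ref{T1} is a risk-sensitive relative
of that test. Theorem~\ref{T2} shows that a vanishing defect along typical
trajectories is no longer necessary once the players have memory.

The reason is that an exponential cost is carried by atypical trajectories. The
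minimizer may therefore follow a prescribed plan until a sequential test
signals danger, and use a selector from then on. The difficulty in a game is
that the accumulated cost is not observed. The opponent may take an expensive
action while the noise conceals the change of drift. The function $\hat c$
charges for the worst such concealment. We show that one test, computed from
the state alone, protects against all opponents at once, and that no optimal
strategy can tolerate more than this test does.

Several ideas are taken from elsewhere. From \cite{BS} we use the solution of
the HJI equation and the approximation by Dirichlet eigenvalues. Trigger
strategies with a sublinear tolerance appear in Radner \cite{Radner}, and tests
that with high probability never stop appear in Robbins \cite{Robbins}. Lu and
Mo \cite{LM} analyze switching to a safe fallback controller for an expected
quadratic cost. Building a test from a least favourable alternative, by a
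first-order optimality condition, is a device of robust statistics
\cite{HS,GJN}. The lower bound in Theorem~\ref{T3} uses the tilting argument of
the G\"artner--Ellis theorem \cite[Section~2.3]{DZ}.

Section~\ref{S2} contains the model, the main results and the example.
Section~\ref{S3} collects stability estimates, and Section~\ref{S4} treats an
auxiliary maximization problem. The three theorems are proved in
Sections~\ref{S5}--\ref{S7}.

\subsection*{Notation.}
We write $B_\rho$ for the open ball of radius $\rho$ about the origin and
$\tau_\rho$ for the exit time from it. A continuous function is inf-compact if
it tends to $+\infty$ at infinity. For functions on $\Rd$, $f=o(g)$ means that
$f/g\to0$ at infinity. The integral of $f$ against a measure $\mu$ is $\mu(f)$.
The letter $C$ denotes constants that may change from line to line. For
functions in $W^{2,q}_{\mathrm{loc}}$, $q>d$, It\^o's formula is understood in
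the sense of \cite[Section~2.10]{Krylov}.

\section{\bf Settings and main results}\label{S2}

Let $\Act_1,\Act_2$ be compact metric spaces, and let $\pAct_i$ be the set of
probability measures on $\Act_i$. The drift $b$ and the running cost $c$ are
defined on $\Rd\times\Act_1\times\Act_2$ and are extended to
$\Rd\times\pAct_1\times\pAct_2$ by integration. They are thus affine in each
action. The state solves
\begin{equation}\label{SDE}
\D X_t=b(X_t,U^1_t,U^2_t)\,\D t+\sigma(X_t)\,\D W_t ,
\end{equation}
where $W$ is a Wiener process in $\Rd$. We put $a=\sigma\sigma\transp$,
$\Lg^u f=\frac12a^{ij}\partial_{ij}f+b(\cdot,u)\cdot\nabla f$ and
$\bar c(x)=\max_u c(x,u)$. The following hypotheses of \cite{BS}, including
Condition~\ref{C}, are assumed in all our results.
\begin{itemize}
\item[(A1)] The functions $b,c,\sigma$ are continuous, and locally Lipschitz in
$x$ uniformly in the actions. The cost $c$ is nonnegative and not constant.
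\item[(A2)] $\sup_u\langle b(x,u),x\rangle^++\operatorname{trace}a(x)
\le C_0(1+|x|^2)$ for some constant $C_0$.
\item[(A3)] The matrix $a$ is uniformly positive definite on bounded sets.
\end{itemize}

\begin{condition}\label{C}
There are $\Lyap\in C^2(\Rd)$ with $\inf\Lyap>0$ and a positive continuous
function $\ell$ such that $\max_u\Lg^u\Lyap\le-\ell\Lyap$ outside a compact
set. Either $\ell$ is a constant larger than $\|c\|_\infty$, or $\ell$ is
inf-compact and $\limsup_{|x|\to\infty}\bar c/\ell<1$.
\end{condition}

We work on the path space $C([0,\infty);\Rd)$ with its canonical filtration
$(\fF_t)$. The set $\Uadm_i$ of \emph{feedback} strategies consists of the
progressively measurable $\pAct_i$-valued processes. A strategy is
\emph{Markov} if it has the form $v(t,X_t)$ with $v$ Borel. It is
\emph{stationary}, written $v\in\Usm_i$, if moreover $v$ does not depend on
$t$. For $U\in\Uadm_1\times\Uadm_2$, equation \eqref{SDE} has a unique law
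$\Prob^U_y$ from each initial point $y$ \cite[Theorem~2.2.11]{ABG}. We fix an
arbitrary initial point $x_0$ and omit it from the notation. The payoff is
\[
\sE(U^1,U^2)=\limsup_{T\to\infty}\frac1T\log
\Exp^{U}\Bigl[\E^{\int_0^Tc(X_t,U_t)\,\D t}\Bigr].
\]
Under a stationary pair $w$ the state is positive recurrent. Its generator is
denoted by $\Lg_w$ and its invariant probability by $\mu_w$.

By \cite[Theorem~2.1]{BS} the game has a value $\Lambda\ge0$, which does not
depend on $x_0$. Moreover, there is a unique positive $V\in C^2(\Rd)$ with
$V(0)=1$ such that
\[
H(x,u):=\frac{\Lg^uV(x)}{V(x)}+c(x,u)-\Lambda
\quad\text{satisfies}\quad
\min_{u_1}\max_{u_2}H=\max_{u_2}\min_{u_1}H=0 .
\]
Here $u_i$ ranges over $\pAct_i$. One also has $V\le C\Lyap^{\hat\theta}$ for
some $\hat\theta\in(0,1)$; see \cite[Lemma~4.4 and the proof of
Lemma~4.5]{BS}. Define the \emph{defects}
\[
G_1(x,u_1)=\max_{u_2}H(x,u_1,u_2),\qquad
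G_2(x,u_2)=-\min_{u_1}H(x,u_1,u_2).
\]
They are continuous and nonnegative. We call $v\in\Usm_i$ a \emph{selector} if
$G_i(x,v(x))=0$ a.e., and we fix selectors $v_1^*,v_2^*$ for which this holds
everywhere.

A strategy $U^1$ is \emph{optimal} if $\sE(U^1,U^2)\le\Lambda$ for all
$U^2\in\Uadm_2$. Likewise $U^2$ is optimal if $\sE(U^1,U^2)\ge\Lambda$ for all
$U^1\in\Uadm_1$. The saddle points are the pairs of optimal strategies. Our
first result contains the verification theorem of \cite{BS} as its
time-independent case.

\begin{theorem}\label{T1}
For a Markov strategy $v_i$ of player $i$ put
\[
\sD_i(T,R)=\frac1T\int_0^T\!\!\int_{B_R}G_i\bigl(x,v_i(t,x)\bigr)\,\D x\,\D t .
\]
\begin{enumerate}
\item[(i)] $v_1$ is optimal if and only if
$\limsup_{T\to\infty}\sD_1(T,R)=0$ for every $R>0$.
\item[(ii)] $v_2$ is optimal if and only if
$\liminf_{T\to\infty}\sD_2(T,R)=0$ for every $R>0$.
\end{enumerate}
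\end{theorem}

To describe feedback saddle points we introduce the envelope
\begin{equation}\label{chat}
\hat c(x,u_1,u_2)=\max_{\nu\in\pAct_2}\Bigl\{c(x,u_1,\nu)
-\tfrac12\bigl|\sigma^{-1}(x)\bigl(b(x,u_1,\nu)-b(x,u_1,u_2)\bigr)\bigr|^2\Bigr\}.
\end{equation}
Clearly $c\le\hat c\le\bar c$, and $\hat c=c$ if the cost does not depend on
$u_2$. For two strategies, or two pairs of strategies, $\{U\equiv A\}$ denotes
the event that $U_t=A_t$ for a.e.\ $t\ge0$. It has the same probability under
the laws of the two pairs; see \eqref{agree} below.

\begin{theorem}\label{T2}
For every $A\in\Uadm_1\times\Uadm_2$,
\begin{equation}\label{main}
\sup_{U\ \mathrm{saddle\ point}}\Prob^A(U\equiv A)
=\Prob^A\Bigl(\limsup_{T\to\infty}\frac1T\int_0^T\hat c(X_t,A_t)\,\D t
\le\Lambda\Bigr).
\end{equation}
In particular, let $A=w$ be stationary and put
$\hat\rho(w)=\int\hat c(x,w(x))\,\mu_w(\D x)$. Then the supremum is $1$ if
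$\hat\rho(w)\le\Lambda$, and it is $0$ otherwise.
\end{theorem}

The theorem does not decide whether a given feedback pair is itself a saddle
point. It identifies the closure, in total variation, of the laws of the
state-action trajectories of saddle points; see the end of Section~\ref{S6}.

One might suspect that Theorem~\ref{T2} only exploits the indifference of $\sE$
to subexponential factors. To test this we use a finer criterion. For a
stationary pair $w=(w_1,w_2)$ and $\eps\in(0,1)$ let
\[
\sR_w(\eps)=\inf_{U^1}\ \sup_{U^2\in\Uadm_2}\ \sup_{T\ge0}\
\E^{-\Lambda T}\,\Exp^{U}\Bigl[\E^{\int_0^Tc(X_t,U_t)\,\D t}\Bigr],
\]
where the infimum is over all $U^1\in\Uadm_1$ with
$\Prob^w(U^1\equiv w_1)\ge1-\eps$. For $p\in(0,1]$ and $\nu\in\pAct_2$ define
\begin{align*}
\Delta(x,\nu)&=b(x,w_1(x),\nu)-b(x,w(x)),\\
r_p(x,\nu)&=p\,c(x,w_1(x),\nu)
-\tfrac{p(1-p)}2\,|\sigma^{-1}(x)\Delta(x,\nu)|^2,\\
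\sM_p\varphi&=\Lg_w\varphi+\max_{\nu\in\pAct_2}
\bigl\{p\,\Delta(\cdot,\nu)\cdot\nabla\varphi+r_p(\cdot,\nu)\varphi\bigr\}.
\end{align*}
Let $\lambda(p)$ be the principal eigenvalue of $\sM_p$ in $\Rd$, that is, the
limit of its principal Dirichlet eigenvalues in $B_n$.

\begin{theorem}\label{T3}
Let $w\in\Usm_1\times\Usm_2$. Suppose that $\hat\rho(w)<\Lambda$ and that $w_1$
is not a selector. Then the equation $\lambda(p)=p\Lambda$ has exactly one root
$p_*\in(0,1)$, the quantity $\sR_w(\eps)$ is finite for every $\eps\in(0,1)$,
and
\[
\lim_{\eps\downarrow0}\frac{\log\sR_w(\eps)}{\log(1/\eps)}=\frac1{p_*}-1 .
\]
\end{theorem}

\begin{example}\label{Ex}
Let $d=1$, $\sigma=1$ and $\Act_i=\{0,1\}$, and identify $\pAct_i$ with
$[0,1]$. With $k(u)=6-2u_1+u_2$, set
\[
b(x,u)=-k(u)x,\qquad
c(x,u)=\Bigl(k(u)-\frac12+\frac{u_1}8-\frac{u_2}{16}\Bigr)x^2 .
\]
Condition~\ref{C} holds with $\Lyap=\E^{2x^2}$ and $\ell=1+7x^2$. The pair
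$V=\E^{x^2/2}$, $\Lambda=\frac12$ gives $H=(u_1/8-u_2/16)x^2$, and
Lemma~\ref{L-growth} below confirms that $\frac12$ is the value. Hence $(0,0)$
is the only stationary saddle point, up to null sets. For a constant pair $w$
the measure $\mu_w$ is centered Gaussian with variance $1/(2k(w))$, and
\[
\hat\rho(w)-\Lambda=\frac1{2k(w)}\max_{0\le\nu\le1}
\Bigl\{\frac{w_1}8-\frac\nu{16}-\frac12(\nu-w_2-1)^2\Bigr\}.
\]

For $w=(1,1)$ the maximum is $-\frac7{16}$. Thus saddle points can play $(1,1)$
forever with probability arbitrarily close to one. For this $w$ and
$\varphi=\E^{px^2/2}$ we find
\[
\frac{\sM_p\varphi}{\varphi}=\frac p2+px^2\max_{0\le\nu\le1}
\Bigl\{\frac{2-\nu}{16}-\frac{1-p}2(2-\nu)^2\Bigr\}.
\]
The last maximum vanishes at $p=\frac78$. By Lemma~\ref{L-eigen}(iii),
$p_*=\frac78$, and so $\sR_w(\eps)=\eps^{-1/7+o(1)}$.

For $w=(1,0)$ the choice $\nu=1$ shows that $\hat\rho(w)>\Lambda$. No saddle
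point follows this pair forever with positive probability. Its ordinary average
cost is $\frac{29}{64}$, which is less than $\Lambda$ and even less than the
average cost $\frac{11}{24}$ of $(0,0)$. So $\hat c$ cannot be replaced by $c$
in Theorem~\ref{T2}.
\end{example}

\section{\bf Stability estimates}\label{S3}

Inside an expectation $\Exp^U$ we write
\[
S_t=\int_0^t\bigl(c(X_s,U_s)-\Lambda\bigr)\,\D s .
\]
The estimates stated below for an arbitrary initial point $y$ are uniform in
the strategies. They therefore also hold conditionally on the past at a bounded
stopping time, and we use them in this form without further comment.

\begin{lemma}\label{L-Lyap}
There are an inf-compact $\Phi\in C^2(\Rd)$ with $\Phi\ge1$ and $V=o(\Phi)$, a
closed ball $\sB$ about the origin, and constants $\beta,\delta>0$ and
$\vartheta\in(0,1)$, such that
\begin{equation}\label{Lyap}
\Lg^u\Phi+\vartheta^{-1}(\bar c+\delta)\Phi\le\beta\Ind_{\sB}
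\qquad\text{for all }u\in\pAct_1\times\pAct_2 .
\end{equation}
\end{lemma}

\begin{proof}
Normalize $\Lyap\ge1$ and note that $\ell_0=\inf\ell>0$. Choose
$\hat\theta\le\theta<\theta_1<\theta_2<1$ with $\bar c\le\theta\ell$ outside a
compact set. By (A2), $h=\log(\E+|x|^2)$ satisfies $\Lg^uh\le C$. Put
$\Phi=\Lyap^{\theta_2}h^{1-\theta_2}$. This function is inf-compact, and
$V=o(\Phi)$. Since the weighted geometric mean is concave,
\[
\Lg^u\Phi/\Phi\le-\theta_2\ell+C/h\le-\theta_1\ell
\]
outside a large ball. It remains to choose $\delta$ and $\vartheta$ with
$\theta+\delta/\ell_0\le\vartheta\theta_1$, and then $\beta$ large.
\end{proof}

We record three consequences, which follow from It\^o's formula and Fatou's
lemma. For every pair $U$, every stopping time $\tau$ and
$\delta'\in\{0,\delta\}$,
\begin{align}
\Exp^U_y\Bigl[\E^{\vartheta^{-1}\int_0^{T\wedge\tau}\bar c(X_t)\D t}\,
\Phi(X_{T\wedge\tau})\Bigr]&\le\E^{\beta T}\Phi(y),\label{crude}\\
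\Exp^U_y\Bigl[\E^{S_{T\wedge\tau}+\delta'(T\wedge\tau)}
\Phi(X_{T\wedge\tau})\Bigr]
&\le\Phi(y)+\beta\int_0^T\E^{\delta't}\,
\Exp^U_y\bigl[\E^{S_t}\Ind_{\sB}(X_t)\Ind_{\{t<\tau\}}\bigr]\D t .\label{renew}
\end{align}
Taking $\delta'=\delta$ and $\tau=\infty$ gives the implication
\begin{equation}\label{ball}
\sup_{t\le T}\Exp^U_y\bigl[\E^{S_t}\Ind_{\sB}(X_t)\bigr]\le C_1\Phi(y)
\ \Longrightarrow\
\Exp^U_y\bigl[\E^{S_T}\Phi(X_T)\bigr]\le(1+\beta C_1/\delta)\,\Phi(y).
\end{equation}

The next lemma bounds the cost of falling back on a selector.

\begin{lemma}\label{L-switch}
Let $A^1\in\Uadm_1$, and let $\tau$ be a random time with $\{\tau<t\}\in\fF_t$
for all $t$. Let $U^1_t=A^1_t$ for $t\le\tau$ and $U^1_t=v_1^*(X_t)$ for
$t>\tau$. Then for all $U^2\in\Uadm_2$ and $T\ge0$,
\[
\Exp^{U}\bigl[\E^{S_T}\bigr]\le C\Bigl(1+\int_0^T
\Exp^{A^1,U^2}\bigl[\E^{S_t}\Ind_{\sB}(X_t)\Ind_{\{t<\tau\}}\bigr]\D t\Bigr),
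\]
where $C$ depends only on the game and on $x_0$.
\end{lemma}

\begin{proof}
While $v_1^*$ is used we have $H\le0$, so $\E^{S_t}V(X_t)$ is a
supermartingale. The hypothesis of \eqref{ball} then holds for all $T$, with
$C_1=\sup(V/\Phi)/\min_{\sB}V$. Conditioning at $T\wedge\tau$ gives
$\Exp^U[\E^{S_T}]\le C\,\Exp^U[\E^{S_{T\wedge\tau}}\Phi(X_{T\wedge\tau})]$.
Now apply \eqref{renew} with $\delta'=0$, and note that $U^1$ and $A^1$
coincide before $\tau$.
\end{proof}

Adding a small multiple of $\Phi$ to a supersolution bounds it away from zero.
Subtracting one from a subsolution confines its positive part to a bounded set.

\begin{lemma}\label{L-growth}
Let $f\in W^{2,q}_{\mathrm{loc}}(\Rd)$, $q>d$, be positive with $f=o(\Phi)$.
Put $K=2\beta/\min_{\sB}f$, $f_\pm=f\pm\eta\Phi$ and $D_\eta=\{f_->0\}$. The
sets $D_\eta$ are bounded and increase to $\Rd$ as $\eta\downarrow0$. For small
$\eta>0$, at a.e.\ $x$ and for all $u$ and all $r\le\bar c(x)$,
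\begin{align}
(\Lg^u+r-K\eta)f_+&\le(\Lg^u+r)f-\eta\delta\Phi
\quad\text{in }\Rd,\label{plus}\\
(\Lg^u+r+K\eta)f_-&\ge(\Lg^u+r)f+\eta\delta\Phi
\quad\text{in }D_\eta.\label{minus}
\end{align}
Let $r_t\le\bar c(X_t)$ be a progressive process that is bounded while $X$
stays in a bounded set. If $(\Lg^{U_t}+r_t)f(X_t)\le0$ for a.e.\ $t$, almost
surely, then
\begin{equation}\label{upper}
\Exp^U_y\bigl[\E^{\int_0^Tr_t\D t}\bigr]\le\eta^{-1}f_+(y)\,\E^{K\eta T}.
\end{equation}
If instead $(\Lg^{U_t}+r_t)f(X_t)\ge0$, then for $y\in D_\eta$
\begin{equation}\label{lower}
\Exp^U_y\bigl[\E^{\int_0^Tr_t\D t}\bigr]
\ge(\sup f_-)^{-1}f_-(y)\,\E^{-K\eta T}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{Lyap}, $(\Lg^u+r)\Phi\le\beta\Ind_{\sB}-\delta\Phi$. For small $\eta$
we have $Kf_\pm\ge\beta$ on $\sB$. This gives \eqref{plus} and \eqref{minus}.
In the first case $\E^{\int_0^t(r_s-K\eta)\D s}f_+(X_t)$ is a supermartingale,
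and $f_+\ge\eta$. In the second case $\E^{\int_0^t(r_s+K\eta)\D s}f_-(X_t)$,
stopped on leaving $D_\eta$, is a submartingale that vanishes at the exit time.
Taking expectations gives \eqref{upper} and \eqref{lower}.
\end{proof}

We also need two standard local estimates.

\begin{lemma}\label{L-local}
Let $|y|\le\rho$, let $U$ be any pair, and let $g(t,x)$ be Borel with values in
$[0,1]$. Then
\begin{align}
\Exp^U_y\int_0^{L\wedge\tau_\rho}g(t,X_t)\,\D t
&\le C_{\rho,L}\Bigl(\int_0^L\!\!\int_{B_\rho}g\,\D x\,\D t\Bigr)^{1/(d+1)},
\label{kry}\\
\Exp^U_y\bigl[g(t,X_t)\Ind_{\{t<\tau_{\rho+1}\}}\bigr]
&\ge C_\rho^{-1}\Bigl(\int_{B_\rho}g(t,x)\,\D x\Bigr)^2,
\qquad1\le t\le3 .\label{minor}
\end{align}
\end{lemma}

\begin{proof}
The first inequality is Krylov's estimate \cite[Section~2.2]{Krylov}. For the
second, consider the diffusion without drift, killed on leaving $B_{\rho+1}$.
Since $a$ is Lipschitz and uniformly elliptic there, its transition density is
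bounded below by a positive constant on
$[1,3]\times\bar B_\rho\times\bar B_\rho$ \cite{Aronson}. Up to time
$3\wedge\tau_{\rho+1}$ its law has a Girsanov density with respect to
$\Prob^U_y$, whose second moment is bounded in terms of $\rho$. The
Cauchy--Schwarz inequality and $g^2\le g$ give \eqref{minor}.
\end{proof}

Finally we set up a change of measure. The coefficients are locally bounded and
no solution explodes. By Girsanov's theorem the laws $\Prob^U$ are therefore
equivalent on each $\fF_T$. The density between $\Prob^U$ and $\Prob^A$ equals
$1$ on the event that $U_t=A_t$ for a.e.\ $t\le T$. Letting $T\to\infty$ and
using a monotone class argument, we obtain
\begin{equation}\label{agree}
\Prob^U(F\cap\{U\equiv A\})=\Prob^A(F\cap\{U\equiv A\})
\qquad\text{for every event }F .
\end{equation}
Given a pair $A$ and $\nu\in\Uadm_2$, put
$\xi_t=a^{-1}(X_t)\bigl(b(X_t,A^1_t,\nu_t)-b(X_t,A_t)\bigr)$ and
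\begin{equation}\label{Y}
\begin{split}
Y^{A,\nu}_t={}&\int_0^t\xi_s\cdot\bigl(\D X_s-b(X_s,A_s)\,\D s\bigr)\\
&+\int_0^t\Bigl(c(X_s,A^1_s,\nu_s)-\Lambda
-\tfrac12|\sigma\transp(X_s)\xi_s|^2\Bigr)\D s .
\end{split}
\end{equation}
We choose a progressively measurable, almost surely continuous version. By
equivalence, the same version serves under every $\Prob^U$, so it is a
functional of the observed path. Girsanov's theorem gives
\begin{equation}\label{Gir}
\Exp^A\bigl[\E^{Y^{A,\nu}_T}\Ind_F\bigr]
=\Exp^{A^1,\nu}\bigl[\E^{S_T}\Ind_F\bigr],\qquad F\in\fF_T .
\end{equation}

\section{\bf A penalized maximization problem}\label{S4}

In this section $w$ is a fixed stationary pair. We write
$\chi(p)=\lambda(p)-p\Lambda$ and show that $\chi(p)$ is the largest growth
rate of the $p$-th moment of $\exp Y^{w,\nu}_T$ over stationary $\nu$. Observe
that
\[
\Lg_w+p\,\Delta(\cdot,\nu)\cdot\nabla=\Lg^{(w_1,(1-p)w_2+p\nu)}
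\qquad\text{and}\qquad r_p\le p\,\bar c .
\]
Hence the estimates of Section~\ref{S3} apply to the linear operators that make
up $\sM_p$. Since $r_p$ may be negative, we cannot quote
\cite[Theorem~3.1]{BS} directly, but the construction is the same.

\begin{lemma}\label{L-eigen}
Let $p\in(0,1]$.
\begin{enumerate}
\item[(i)] We have $0\le\lambda(p)\le\beta$. There is a positive
$\varphi_p\in\bigcap_{q<\infty}W^{2,q}_{\mathrm{loc}}$ with $\varphi_p(0)=1$ and
$\sM_p\varphi_p=\lambda(p)\varphi_p$ a.e. For $p\le s\le1$ it satisfies
$\varphi_p\le C\Phi^{s\vartheta}$, with $C$ independent of $p$ and $s$.
\item[(ii)] For every $\nu\in\Usm_2$,
\[
\limsup_{T\to\infty}\frac1T\log\Exp^w\bigl[\E^{pY^{w,\nu}_T}\bigr]\le\chi(p).
\]
If $\nu=\nu_p$ is a Borel maximizer in $\sM_p\varphi_p$, then the limit exists
and equals $\chi(p)$. In particular $\chi$ is convex.
\item[(iii)] If $\varphi\in C^2(\Rd)$ is positive, $\varphi=o(\Phi)$, and
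$\sM_p\varphi=\lambda\varphi$ with $\lambda\ge0$, then $\lambda=\lambda(p)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(\varphi^n,\lambda^n)$ be the principal Dirichlet eigenpair of $\sM_p$ in
$B_n$, with $\varphi^n(0)=1$. It exists, and $\lambda^n$ increases with $n$, by
\cite{QS}; see \cite[Lemma~3.1]{BS}. It is also the principal eigenpair of the
linear operator given by a maximizer. By \eqref{Lyap}, $\Phi$ is a positive
supersolution of that operator at level $\beta$, so $\lambda^n\le\beta$.
Harnack's inequality and the interior $W^{2,q}$ estimates
\cite[Chapter~9]{GT} give local bounds that are uniform in $n$ and $p$. A
subsequence therefore converges in $C^1_{\mathrm{loc}}$, and weakly in
$W^{2,q}_{\mathrm{loc}}$, to a positive solution $\varphi_p$.

The choice $\nu=w_2(x)$ shows that $\Lg_w\varphi_p\le\lambda(p)\varphi_p$. Thus
$\Exp^w\varphi_p(X_t)\le\E^{\lambda(p)t}\varphi_p(x_0)$. By \eqref{Lyap} the
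laws of $X_t$ are tight, so the left side is bounded away from zero. This gives
$\lambda(p)\ge0$, and hence $\lambda^n>-s\delta$ for large $n$. By concavity,
\eqref{Lyap} implies
\[
\Lg^u\Phi^{s\vartheta}+s(\bar c+\delta)\Phi^{s\vartheta}\le0
\qquad\text{outside }\sB .
\]
The maximum principle for $\varphi^n/\Phi^{s\vartheta}$ in $B_n\setminus\sB$
now yields $\varphi^n\le(\max_{\sB}\varphi^n)\Phi^{s\vartheta}$. This
proves~(i).

By Girsanov's theorem,
\begin{equation}\label{moment}
\Exp^w\bigl[\E^{pY^{w,\nu}_T}\bigr]
=\E^{-p\Lambda T}\,\Exp^{w_1,(1-p)w_2+p\nu}
\Bigl[\E^{\int_0^Tr_p(X_t,\nu(X_t))\,\D t}\Bigr].
\end{equation}
Apply Lemma~\ref{L-growth} with $f=\varphi_p$ and $r=r_p-\lambda(p)$, and let
$\eta\downarrow0$. The bound \eqref{upper} is available for every $\nu$, and
\eqref{lower} is available for $\nu_p$. This proves the two formulas in (ii).
They exhibit $\chi$ as a maximum of convex functions. The same argument applied
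to $(\varphi,\lambda)$ shows that this maximum equals $\lambda-p\Lambda$, which
is (iii).
\end{proof}

\begin{lemma}\label{L-root}
Suppose that $\hat\rho(w)<\Lambda$ and that $w_1$ is not optimal. Then there is
$p_*\in(0,1)$ such that $\chi<0$ on $(0,p_*)$, $\chi(p_*)=0$, and $\chi>0$ on
$(p_*,1]$.
\end{lemma}

\begin{proof}
Since $\chi$ is convex, it suffices to show that it is positive near $1$ and
negative near $0$.

By \eqref{upper} with $f=\varphi_1$, we have $\sE(w_1,U^2)\le\lambda(1)$ for
all $U^2\in\Uadm_2$. As $w_1$ is not optimal, $\lambda(1)>\Lambda$. For the
same $f$, consider in $D_\eta$ the expression
\[
\bigl(\Lg_w+p\,\Delta(\cdot,\nu_1)\cdot\nabla+r_p(\cdot,\nu_1)
-\lambda(1)+K\eta\bigr)f_- .
\]
At $p=1$ it is at least $\eta\delta$, by \eqref{minus}. Since $D_\eta$ is
bounded and $f_-\in C^1(\Rd)$, it remains nonnegative for $p$ close to $1$. The
submartingale argument behind \eqref{lower}, together with \eqref{moment} and
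Lemma~\ref{L-eigen}(ii), gives $\lambda(p)\ge\lambda(1)-K\eta$ for these $p$.
Choosing $K\eta<\lambda(1)-\Lambda$, we get $\chi>0$ near $1$.

Next let $p\le\frac12$ and $\phi=\varphi_p^2$, so that
$\phi\le C\Phi^\vartheta$ uniformly in $p$. In the following computation $c$
and $\Delta$ are evaluated at the actions $w_1$ and $\nu_p$, and
$\hat c_w=\hat c(\cdot,w(\cdot))$. Completing a square, we find
\begin{align*}
\Lg_w\phi&=2(\lambda(p)-r_p)\phi-2p\,\varphi_p\,\Delta\cdot\nabla\varphi_p
+|\sigma\transp\nabla\varphi_p|^2\\
&\ge2\lambda(p)\phi
-2p\Bigl(c-\tfrac{1-2p}2|\sigma^{-1}\Delta|^2\Bigr)\phi
\ \ge\ 2\bigl(\lambda(p)-p\,\hat c_w-2p^2\bar c\bigr)\phi .
\end{align*}
By \eqref{Lyap}, $\mu_w((\bar c+\delta)\Phi)<\infty$. Start the process from
$\mu_w$ and apply It\^o's formula to $\phi$ on $[0,1\wedge\tau_n]$. The
variables $\phi(X_{1\wedge\tau_n})$ are uniformly integrable by \eqref{crude}.
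Letting $n\to\infty$ and using stationarity, we obtain
\begin{equation}\label{small}
\lambda(p)\,\mu_w(\varphi_p^2)
\le p\,\mu_w\bigl((\hat c_w+2p\bar c)\varphi_p^2\bigr).
\end{equation}
By Harnack's inequality $\mu_w(\varphi_p^2)$ is bounded away from zero. Hence
$\lambda(p)\to0$ as $p\downarrow0$. Every limit point of $\varphi_p$ is then a
positive solution of $\Lg_w\varphi=0$, and it equals $1$ by recurrence.
Dominated convergence in \eqref{small} gives
$\limsup_{p\downarrow0}\lambda(p)/p\le\hat\rho(w)<\Lambda$.
\end{proof}

\section{\bf Proof of Theorem~\ref{T1}}\label{S5}

Write $G(t,x)=G_i(x,v_i(t,x))$. For a given $R$ put
\[
g_n=\int_n^{n+1}\!\!\int_{B_R}G\,\D x\,\D t .
\]
This is a bounded sequence. In this section $K$ and $D_\eta$ are those of
Lemma~\ref{L-growth} for $f=V$. Recall that $(\Lg^u+c-\Lambda)V=HV$.

\begin{lemma}\label{L-nec}
The conditions in Theorem~\ref{T1} are necessary.
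\end{lemma}

\begin{proof}
Suppose that the condition on $v_i$ fails for some $R$. Then there is
$\alpha>0$ such that $I=\{n\ge0:g_{n+2}\ge\alpha\}$ satisfies
\begin{equation}\label{dens}
\#\bigl(I\cap[0,N)\bigr)\ge\alpha N
\end{equation}
for infinitely many $N$ if $i=1$, and for all large $N$ if $i=2$. Let the
opponent use a Borel pointwise best reply to $v_i(t,x)$. Along the resulting
play, $H=G$ if $i=1$, and $H=-G$ if $i=2$.

Put $\kappa=\alpha\delta/(24K)$. Choose $\rho\ge\max(R,|x_0|)$ with
$V\le\kappa\Phi$ outside $B_\rho$. Let $\eta\le\min(\kappa,1/K)$ be small
enough for Lemma~\ref{L-growth} and for $\bar B_{\rho+1}\subset D_\eta$. Let
$\zeta$ be the exit time from $D_\eta$, and define
\[
(\Psi,\Gamma_t)=
\begin{cases}
\bigl(V-\eta\Phi,\ \E^{S_t+K\eta t}\Ind_{\{t<\zeta\}}\bigr)&\text{if }i=1,\\
\bigl(V+\eta\Phi,\ \E^{S_t-K\eta t}\bigr)&\text{if }i=2,
\end{cases}
\qquad z(t)=\Exp\bigl[\Gamma_t\Psi(X_t)\bigr].
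\]
By \eqref{minus} and \eqref{plus}, the function $z$ is nondecreasing if $i=1$
and nonincreasing if $i=2$. It is positive, and in both cases
\begin{equation}\label{incr}
|z(n+3)-z(n)|\ge
\Exp\int_n^{n+3}\Gamma_s\bigl(G(s,X_s)V(X_s)+\eta\delta\Phi(X_s)\bigr)\D s .
\end{equation}

Let $n\in I$ and $t\in[n,n+1]$. If $t\le s\le n+3$ and the path stays in
$B_{\rho+1}$ during $[t,s]$, then $\Gamma_s\ge\E^{-3(\Lambda+1)}\Gamma_t$.
Condition at time $t$, apply \eqref{minor} to a fixed multiple of
$G\Ind_{B_R}$, and use Jensen's inequality in $s$. This gives
\begin{equation}\label{gain}
\Exp\int_{n+2}^{n+3}\Gamma_s\,G(s,X_s)V(X_s)\,\D s
\ge\omega\,\Exp\bigl[\Gamma_t\Ind_{B_\rho}(X_t)\bigr],
\end{equation}
where $\omega>0$ does not depend on $n$, $t$ or $\eta$. We also have
$\Psi\le2\kappa\Phi+C_2\Ind_{B_\rho}$ with $C_2=\sup_{B_\rho}V$. Combining this
with \eqref{incr} and \eqref{gain}, we get
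\[
\min\{z(n),z(n+3)\}\le\int_n^{n+1}z(t)\,\D t
\le\max\Bigl\{\frac{2\kappa}{\eta\delta},\frac{C_2}\omega\Bigr\}\,
|z(n+3)-z(n)| .
\]
Decrease $\eta$ so that $2\kappa/(\eta\delta)\ge\max(1,C_2/\omega)$. Then
\[
|\log z(n+3)-\log z(n)|\ge\log\Bigl(1+\frac{\eta\delta}{2\kappa}\Bigr)
\ge\frac{\eta\delta}{4\kappa},\qquad n\in I .
\]
Each unit interval lies in at most three of the intervals $[n,n+3]$, and $z$ is
monotone. So for every $N$ satisfying \eqref{dens},
\[
|\log z(N+2)-\log z(0)|\ge\frac{\alpha N\eta\delta}{12\kappa}=2K\eta N .
\]
If $i=1$, then $z(T)\le(\sup\Psi)\E^{K\eta T}\Exp[\E^{S_T}]$, so the payoff is
at least $\Lambda+K\eta$. If $i=2$, then
$z(T)\ge\eta\E^{-K\eta T}\Exp[\E^{S_T}]$, so the payoff is at most
$\Lambda-K\eta$. In neither case is $v_i$ optimal.
\end{proof}

\begin{lemma}\label{L-suf1}
The condition in Theorem~\ref{T1}\textup{(i)} is sufficient.
\end{lemma}

\begin{proof}
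Fix $U^2\in\Uadm_2$ and $L\ge1$. Given $\rho$ with $\sB\subset B_\rho$ and
$\alpha>0$, call a block $J=[jL,(j+1)L]$ good if
$\int_J\int_{B_\rho}G\le\alpha$. By hypothesis the other blocks have density
zero, whatever $\rho$ and $\alpha$ are.

Let $J$ be good, and let $\varsigma$ be the first time in $J$ at which
$X\in\sB$, with $\varsigma=\infty$ if there is none. On $\{\varsigma<\infty\}$
let $F$ be the event that, between $\varsigma$ and the end of $J$, the path
leaves $B_\rho$ or the integral of $G(t,X_t)$ exceeds $1$. By \eqref{crude} and
\eqref{kry},
\[
\Prob(F\mid\fF_\varsigma)\le
\E^{\beta L}\frac{\max_{\sB}\Phi}{\min_{\partial B_\rho}\Phi}
+C_{\rho,L}\,\alpha^{1/(d+1)} .
\]
For $t\in J$, H\"older's inequality and \eqref{crude} give, on
$\{\varsigma\le t\}$,
\[
\Exp\bigl[\E^{S_t-S_\varsigma}\Ind_F\mid\fF_\varsigma\bigr]
\le\bigl(\E^{\beta L}\max\nolimits_{\sB}\Phi\bigr)^{\vartheta}\,
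\Prob(F\mid\fF_\varsigma)^{1-\vartheta}.
\]
Choose $\rho$ large and then $\alpha$ small, so that the right side is at most
$1$. Since $H\le G$, the process $\exp(S_t-\int_0^tG(s,X_s)\,\D s)V(X_t)$ is a
supermartingale. Using it on the complement of $F$, we obtain
\[
\Exp\bigl[\E^{S_t-S_\varsigma}\Ind_{\sB}(X_t)\mid\fF_\varsigma\bigr]
\le C_1:=1+\E\,\frac{\max_{\sB}V}{\min_{\sB}V}
\qquad\text{on }\{\varsigma\le t\}.
\]
By \eqref{renew},
$\Exp[\E^{S_\varsigma-S_{jL}}\Ind_{\{\varsigma\le t\}}\mid\fF_{jL}]
\le\Phi(X_{jL})$. Thus the hypothesis of \eqref{ball} holds on $J$,
conditionally on $\fF_{jL}$.

It follows that $\Exp[\E^{S_t}\Phi(X_t)]$ grows by a factor of at most
$1+\beta C_1/\delta$ over a good block. Over any block, or part of one, it
grows by a factor of at most $\E^{\beta L}$, by \eqref{crude}. Therefore
\[
\sE(v_1,U^2)\le\Lambda+L^{-1}\log(1+\beta C_1/\delta).
\]
Since $C_1$ does not depend on $L$, we may let $L\to\infty$.
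\end{proof}

\begin{lemma}\label{L-suf2}
The condition in Theorem~\ref{T1}\textup{(ii)} is sufficient.
\end{lemma}

\begin{proof}
Fix $U^1\in\Uadm_1$, a small $\eta$ with $x_0\in D_\eta$, and $R$ with
$D_\eta\subset B_R$. Put $\Psi=(V-\eta\Phi)^+$ and
\[
m_n=\Exp\bigl[\E^{S_{n+1}-S_n+K\eta}\,\Psi(X_{n+1})\mid\fF_n\bigr].
\]
Suppose that $X_n\in D_\eta$. Apply It\^o's formula from time $n$ until time
$n+1$ or the next exit from $D_\eta$, whichever comes first. Since $H\ge-G$,
\eqref{minus} and \eqref{kry} give $m_n\ge\Psi(X_n)-Cg_n^{1/(d+1)}$. By
\eqref{minor}, $m_n$ is also bounded below by a positive constant. Hence
\[
\Psi(X_n)\le m_n\bigl(1+Cg_n^{1/(d+1)}\bigr),
\]
with $C$ independent of $n$. This inequality is trivial when
$X_n\notin D_\eta$. Iterating it and using Jensen's inequality, we find
\[
\Exp\bigl[\E^{S_N+K\eta N}\Psi(X_N)\bigr]
\ge\Psi(x_0)\exp\bigl(-CN\,\sD_2(N,R)^{1/(d+1)}\bigr).
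\]
The function $\Psi$ is bounded, and $\sD_2(N,R)\to0$ along a sequence of
integers. So $\sE(U^1,v_2)\ge\Lambda-K\eta$, and we let $\eta\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
Combine Lemmas~\ref{L-nec}, \ref{L-suf1} and~\ref{L-suf2}.
\end{proof}

\section{\bf Proof of Theorem~\ref{T2}}\label{S6}

Fix a Borel maximizer $\hat\nu(x,u)$ in \eqref{chat}. For a pair $A$ let
$\nu_t=\hat\nu(X_t,A_t)$, and write $Y^A=Y^{A,\nu}$. The second integrand in
\eqref{Y} is then $\hat c(X_s,A_s)-\Lambda$. Denote by $\Omega_A$ the event on
the right side of \eqref{main}. The next lemma shows that the observable
process $Y^A$ recognizes $\Omega_A$ and controls the unobserved cost.

\begin{lemma}\label{L-test}
For every pair $A$ the following hold.
\begin{enumerate}
\item[(i)] $Y^A_T=\int_0^T(\hat c(X_t,A_t)-\Lambda)\,\D t+o(T)$,
$\Prob^A$-almost surely.
\item[(ii)] $\Exp^{A^1,U^2}[\E^{S_t-Y^A_t}]\le1$ for all $U^2\in\Uadm_2$ and
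$t\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\hat c\ge0$, we have $|\sigma\transp\xi_t|^2\le2\bar c(X_t)$. By
\eqref{crude} and the Borel--Cantelli lemma, $\int_0^T\bar c(X_t)\,\D t=O(T)$
almost surely. Under $\Prob^A$ the first integral in \eqref{Y} is thus a
continuous local martingale with quadratic variation $O(T)$. It is therefore
$o(T)$, which proves (i).

For (ii), abbreviate $b(X_t,A^1_t,\cdot)$ and $c(X_t,A^1_t,\cdot)$ by
$b(\cdot)$ and $c(\cdot)$, and omit $t$. Both maps are affine. Differentiating
the expression maximized in \eqref{chat} along the segment from $\nu$ to $U^2$
gives
\[
c(U^2)-c(\nu)-\xi\cdot\bigl(b(U^2)-b(\nu)\bigr)\le0 .
\]
Under $\Prob^{A^1,U^2}$ the drift of $\E^{S-Y^A}$, divided by $\E^{S-Y^A}$, is
\[
c(U^2)-c(\nu)+|\sigma\transp\xi|^2-\xi\cdot\bigl(b(U^2)-b(A^2)\bigr).
\]
The two expressions coincide, because
$\xi\cdot(b(\nu)-b(A^2))=|\sigma\transp\xi|^2$. So $\E^{S-Y^A}$ is a positive
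supermartingale.
\end{proof}

\begin{lemma}\label{L-obstruction}
If $U^1$ is optimal, then $\Prob^U(\Omega_U)=1$ for every $U^2\in\Uadm_2$.
\end{lemma}

\begin{proof}
The process $\nu_t=\hat\nu(X_t,U_t)$ is a feedback strategy of the maximizer.
By \eqref{Gir} and optimality,
\[
\limsup_{T\to\infty}\frac1T\log\Exp^U\bigl[\E^{Y^U_T}\bigr]
=\sE(U^1,\nu)-\Lambda\le0 .
\]
Markov's inequality and the Borel--Cantelli lemma give
$\limsup_nY^U_n/n\le0$ almost surely, along the integers. Now use
Lemma~\ref{L-test}(i). The passage from integer to real horizons is justified
by $\hat c\ge0$.
\end{proof}

\begin{lemma}\label{L-follow}
For every pair $A$ and every $\eps>0$ there are optimal strategies $U^1,U^2$
with
\[
\Prob^A(U^1\equiv A^1)\ge\Prob^A(\Omega_A)-\eps,\qquad
\Prob^A(U^2\equiv A^2)\ge1-\eps .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{L-test}(i), for each integer $j\ge1$ there is $k_j\ge1$ such that
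\[
\Prob^A\Bigl(\Omega_A\cap\Bigl\{\sup_{t\ge0}\,(Y^A_t-t/j)>k_j\Bigr\}\Bigr)
\le2^{-j}\eps .
\]
The function $\gamma(t)=\inf_j(k_j+t/j)$ is continuous, nondecreasing and
$o(t)$. Put
\[
\tau=\inf\{t\in\mathbb{Q}_+:Y^A_t>\gamma(t)\}.
\]
Then $\Prob^A(\tau=\infty)\ge\Prob^A(\Omega_A)-\eps$. Let $U^1$ follow $A^1$ up
to $\tau$ and $v_1^*$ afterwards. By Lemma~\ref{L-test}(ii),
\[
\Exp^{A^1,U^2}\bigl[\E^{S_t}\Ind_{\{t<\tau\}}\bigr]\le\E^{\gamma(t)}
\qquad\text{for every }U^2\in\Uadm_2 .
\]
Lemma~\ref{L-switch} gives $\Exp^U[\E^{S_T}]\le C(1+T\E^{\gamma(T)})$. Thus
$U^1$ is optimal.

For the maximizer, take more than $1/\eps$ disjoint open balls in $B_1$. One of
them, say $O$, satisfies $\Prob^A(X_1\in O)\le\eps$. Let $U^2_t=v_2^*(X_t)$ if
$t>1$ and $X_1\in O$, and let $U^2_t=A^2_t$ otherwise. Against any strategy of
the minimizer, the event $\{X_1\in O\}$ has positive probability by
\eqref{minor}. On this event $H\ge0$ after time $1$. For small $\eta$ we have
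$\bar B_1\subset D_\eta$, and \eqref{lower} with $f=V$ gives
\[
\Exp\bigl[\E^{S_T}\bigr]\ge C_\eta^{-1}\,\Prob(X_1\in O)\,\E^{-K\eta T},
\qquad T\ge1 .
\]
Since $\eta$ is arbitrary, $U^2$ is optimal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
Let $U$ be a saddle point. The events $\Omega_U$ and $\Omega_A$ coincide on
$\{U\equiv A\}$. By \eqref{agree} and Lemma~\ref{L-obstruction},
\[
\Prob^A(U\equiv A)=\Prob^U\bigl(\{U\equiv A\}\cap\Omega_U\bigr)
=\Prob^A\bigl(\{U\equiv A\}\cap\Omega_A\bigr)\le\Prob^A(\Omega_A).
\]
Conversely, Lemma~\ref{L-follow} provides a saddle point with
$\Prob^A(U\equiv A)\ge\Prob^A(\Omega_A)-2\eps$. This proves \eqref{main}. The
assertion on stationary pairs follows from the ergodic theorem.
\end{proof}

The proof also computes the total variation distance from the law of the
state-action trajectory under $A$ to the set of such laws for saddle points.
This distance is $1-\Prob^A(\Omega_A)$. It is at least that large by
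Lemma~\ref{L-obstruction}, and at most that large by \eqref{main} and
\eqref{agree}. Moreover, the strategies of Lemma~\ref{L-follow} become optimal
from every initial point if we let them use $v_i^*$ whenever $X_0\ne x_0$.

\section{\bf Proof of Theorem~\ref{T3}}\label{S7}

Let $w$ be as in the theorem. By Theorem~\ref{T1}, $w_1$ is not optimal, so
Lemma~\ref{L-root} applies and defines $p_*$. We begin with the lower bound.

\begin{lemma}\label{L-low}
Let $p\in(p_*,1)$ be a point at which $\chi$ is differentiable. Then
\[
\liminf_{\eps\downarrow0}\frac{\log\sR_w(\eps)}{\log(1/\eps)}\ge\frac1p-1 .
\]
\end{lemma}

\begin{proof}
We have $\chi(p)>0=\chi(p_*)$, so $m=\chi'(p)$ is positive by convexity. Let
$Y=Y^{w,\nu_p}$ and $0<\kappa<\chi(p)$. For $h>0$,
\begin{align*}
\Exp^w\bigl[\E^{pY_T}\Ind_{\{|Y_T-mT|>\kappa T\}}\bigr]
\le{}&\E^{-h(m+\kappa)T}\,\Exp^w\bigl[\E^{(p+h)Y_T}\bigr]\\
&+\E^{h(m-\kappa)T}\,\Exp^w\bigl[\E^{(p-h)Y_T}\bigr].
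\end{align*}
By Lemma~\ref{L-eigen}(ii) the growth rate of the right side is at most
$\chi(p)-h\kappa+o(h)$. This is less than $\chi(p)$ for small $h$. By the same
lemma, $\Exp^w[\E^{pY_T}]=\E^{\chi(p)T+o(T)}$. Hence, for all large $T$,
\begin{equation}\label{tail}
\Prob^w\bigl(Y_T\ge(m-\kappa)T\bigr)
\ge\E^{(\chi(p)-p(m+\kappa))T+o(T)}\ge2\E^{-pmT}.
\end{equation}

For small $\eps$ define $T$ by $\E^{-pmT}=\eps$. Let $U^1$ satisfy
$\Prob^w(U^1\equiv w_1)\ge1-\eps$. Let $F\in\fF_T$ be the event that
$Y_T\ge(m-\kappa)T$ and $U^1_t=w_1(X_t)$ for a.e.\ $t\le T$. By \eqref{tail},
$\Prob^w(F)\ge\eps$. The pairs $(U^1,\nu_p)$ and $(w_1,\nu_p)$ agree on $F$ up
to time $T$. So \eqref{Gir} gives
\[
\Exp^{U^1,\nu_p}\bigl[\E^{S_T}\bigr]
\ge\Exp^{w_1,\nu_p}\bigl[\E^{S_T}\Ind_F\bigr]
=\Exp^w\bigl[\E^{Y_T}\Ind_F\bigr]
\ge\eps\,\E^{(m-\kappa)T}=\eps^{1-\frac{m-\kappa}{pm}} .
\]
This is a lower bound for $\sR_w(\eps)$. Let $\eps\downarrow0$ and then
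$\kappa\downarrow0$.
\end{proof}

The opponent $\nu_p$ also supplies the test for the matching upper bound.

\begin{lemma}\label{L-up}
For every $p\in(0,p_*)$ there is $C_p$ such that
$\sR_w(\eps)\le C_p\,\eps^{1-1/p}$ for all $\eps\in(0,1)$.
\end{lemma}

\begin{proof}
Let $Y=Y^{w,\nu_p}$, so that $\xi=a^{-1}\Delta(\cdot,\nu_p)$. Define
\[
M_t=\E^{pY_t-\chi(p)t}\,\varphi_p(X_t),\qquad N_t=\E^{S_t-Y_t}M_t .
\]
By It\^o's formula and $\sM_p\varphi_p=\lambda(p)\varphi_p$, the process $M$ is
a positive local martingale under $\Prob^w$. Hence
\[
\tau=\inf\{t\in\mathbb{Q}_+:M_t>M_0/\eps\}
\quad\text{satisfies}\quad\Prob^w(\tau<\infty)\le\eps .
\]

We claim that $N$ is a supermartingale under $\Prob^{w_1,U^2}$ for every
$U^2\in\Uadm_2$. Suppress the arguments $X_t$ and $w_1$. By It\^o's formula and
the eigenvalue equation, the drift of $N$ divided by $N$ equals
\begin{equation}\label{foc}
c(U^2)-c(\nu_p)+\bigl(\nabla\log\varphi_p-(1-p)\xi\bigr)
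\cdot\bigl(b(U^2)-b(\nu_p)\bigr).
\end{equation}
The action $\nu_p$ maximizes
\[
\nu\longmapsto\Delta(\nu)\cdot\nabla\log\varphi_p+c(\nu)
-\tfrac{1-p}2|\sigma^{-1}\Delta(\nu)|^2 .
\]
The expression \eqref{foc} is the derivative of this function at $\nu_p$ along
the segment towards $U^2$. It is therefore nonpositive, which proves the claim.

Recall that $\chi(p)<0$. If $t<\tau$ and $X_t\in\sB$, then
$\E^{pY_t}\le C/\eps$, and consequently
\[
\E^{S_t}=\frac{N_t\,\E^{(1-p)Y_t+\chi(p)t}}{\varphi_p(X_t)}
\le C\,\eps^{1-1/p}\,\E^{\chi(p)t}N_t .
\]
By the claim,
\[
\int_0^\infty\Exp^{w_1,U^2}
\bigl[\E^{S_t}\Ind_{\sB}(X_t)\Ind_{\{t<\tau\}}\bigr]\D t
\le\frac{C\,\varphi_p(x_0)}{|\chi(p)|}\,\eps^{1-1/p},
\]
uniformly in $U^2$. Let $U^1$ follow $w_1$ up to $\tau$ and $v_1^*$ afterwards.
Then $\Prob^w(U^1\equiv w_1)\ge1-\eps$, and Lemma~\ref{L-switch} gives the
required bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}]
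The assertion on the root is Lemma~\ref{L-root}. Lemma~\ref{L-up} shows that
$\sR_w(\eps)$ is finite, and letting $p\uparrow p_*$ there gives the upper
bound for the exponent. A convex function is differentiable outside a countable
set. We may therefore let $p\downarrow p_*$ in Lemma~\ref{L-low}, which gives
the lower bound.
\end{proof}

\end{document}
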